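# Rarely AggreVaTeD: The Regret of Imitating a Zero-Cost Expert on a Binary Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2017) used a binary tree with $S$ states to separate Imitation Learning (IL) from Reinforcement Learning (RL). With an exact cost-to-go oracle, IL has regret $O(\ln S)$ on this tree. With a noisy oracle, their bound grows as $\sqrt N$ over $N$ episodes. We ask how much of the first guarantee survives noise when the expert has *zero* cost, a case where online learning usually loses nothing. Leaf costs lie in $[0,1]$, and the learner sees bounded unbiased cost-to-go estimates along its trajectory but no expert actions. We show that the minimax regret, maximized over $N$, is $\Theta(S^{\log_2(3/2)})$, or about $S^{0.585}$. RL has regret $\Theta(S)$, so the long-run gap is only polynomial. For a tree of height $H$ and $\ln H\ll\ln N\ll H^2$, the minimax regret is
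$$\exp\Big((1+o(1))\sqrt{\ln N\cdot\ln(H^2/\ln N)}\Big).$$
Consequently, no small-loss regret bound on this tree can have an additive term polylogarithmic in $S$ and $N$. The lower bounds hold for independent roll-outs, and also for an oracle that is exact for the costs realized in each episode.

## 1. Introduction

In many sequential prediction problems, an oracle can estimate at training time the cost of taking an action and then letting an expert finish. AggreVaTe (Ross & Bagnell, 2014), LOLS (Chang et al., 2015) and AggreVaTeD (Sun et al., 2017) pass these estimates to a no-regret learner.

Sun et al. measure the benefit on a binary tree with costs at the leaves. They give a regret lower bound of $\Omega(\sqrt{SN})$ for RL. For IL they give upper bounds of $O(\ln S)$ with exact cost-to-go and $O((\ln S)^{3/2}\sqrt N)$ with unbiased estimates (their Theorems 5.1–5.3).

One would expect a single guarantee to cover both IL bounds. Exponential Gradient (EG) has a *small-loss* bound, in which $N$ is replaced by the total cost of the comparator (Freund & Schapire, 1997). Similar bounds are known for bandits (Allenberg et al., 2006) and RL (Wang et al., 2023). For an expert of expected cost $\mu^*$, the natural target is
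$$\mathbb E[R_N]\le \mathrm{polylog}(S,N)\,\big(1+\sqrt{N\mu^*}\big).\tag{1}$$
The case $\mu^*=0$ is common in structured prediction, where the expert is built from ground truth.

Later work has studied other aspects of expert feedback. Foster et al. (2024) show that value feedback can have representational benefits over action feedback. Jia et al. (2023) prove a lower bound with a value oracle when the policy class is not realizable. Viano et al. (2026) study action queries when only the expert's value function is realizable. Sekhari et al. (2023), Sriraman et al. (2026) and Lee et al. (2026) quantify the price of noise in the expert's *actions*. Bandit tree search (Coquelin & Munos, 2007) has no cost-to-go oracle.

None of these results decides (1). The IL lower bound of Sun et al. uses one step and a random initial state, so it does not apply to the tree. For $\mu^*=0$, the best upper bound we know of is the minimum of their $\sqrt N$ bound and the elementary $O(S)$. We know of no superpolylogarithmic lower bound.

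We show that (1) is impossible and determine what replaces it. The table gives the minimax regret on the tree when $\mu^*=0$.

| Feedback | $N=S$ | Supremum over $N$ |
|---|---|---|
| Own cost only (RL) | $\Theta(S)$ | $\Theta(S)$ |
| **Noisy cost-to-go (this work)** | $e^{(1+o(1))\sqrt{\ln S\,\ln\ln S}}$ | $\Theta(S^{\log_2(3/2)})$ |
| Exact cost-to-go (Sun et al.) | $O(\ln S)$ | $O(\ln S)$ |

One family of instances gives both lower bounds, and two algorithms match them. The instances exploit the following effect:

> A learner must solve the subtree it is in before it can afford to wait for a rare cost. When that cost appears, it may show that the subtree was the wrong one.

## 2. Preliminaries

The MDP is a complete binary tree of height $H$, with $S=2^{H+1}-1$ states. States are binary strings of length at most $H$, and action $a\in\{0,1\}$ leads from $s$ to $sa$. Episodes start at the root, and leaves have height zero.

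Only leaves carry costs. The cost of leaf $x$ lies in $[0,1]$ and has unknown mean $V(x)$. For an internal state, put $V(s)=\min_aV(sa)$. The expert is optimal, so its cost-to-go is $Q^*(s,a)=V(sa)$ and its expected cost is $\mu^*=V(\text{root})$.

In episode $n$, the learner fixes a policy and runs it once. Equivalently, it picks a possibly random leaf $x_n$. It then observes its own cost and an estimate $X_n(sa)\in[0,1]$ for both actions at every internal state $s$ on its path. Conditioned on the past, the learner's randomness so far and $x_n$, each observation has the correct mean. Observations within an episode may be dependent. The learner does not see the expert's actions. This is the noisy-oracle protocol of Sun et al., and
$$\mathbb E[R_N]=\mathbb E\sum_{n=1}^N\big(V(x_n)-\mu^*\big).$$

Let $\mathcal R(H,N)$ be the infimum over learners of the supremum of $\mathbb E[R_N]$ over all instances with $\mu^*=0$ and all such oracles. It is nondecreasing in $N$.

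Our upper bounds hold for every such oracle. Our lower bounds hold for each **threshold oracle**, defined as follows. Fix an integer $K\ge1$ and any distribution on $[0,1]^{2HK+1}$ with uniform marginals. After $x_n$ is chosen, draw a fresh vector $U$ from it. At each height, the observed left child and the observed right child are assigned $K$ coordinates each. The last coordinate is assigned to the learner's own cost. An observation of state $u$ is the average of the bits $\mathbf 1\{U_i<V(u)\}$ over its coordinates. Two cases matter most.

- **Independent coordinates.** Each estimate averages $K$ independent expert roll-outs with Bernoulli leaf costs.
- **Equal coordinates.** Each episode draws a cost function $c_n(x)=\mathbf 1\{U_1<V(x)\}$. The expert is optimal for every $c_n$, and the oracle returns the exact cost-to-go under $c_n$.

For comparison, RL has minimax regret $\Theta(\min\{N,S\})$ when $\mu^*=0$. For the upper bound, keep each leaf until it first returns a positive cost. For the lower bound, hide one leaf of cost zero uniformly among leaves of cost one.

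## 3. Imitation Without Opening Many Subtrees

Consider running EG at each state, starting from uniform weights and updating on visits. Suppose every state of height one has a leaf of cost zero and a leaf of cost one. All estimates higher up are then zero, so the policy there stays uniform. Each newly visited state of height one costs $1/2$ in expectation, and the regret is $\Omega(\min\{N,S\})$. Both algorithms below avoid this by limiting how many subtrees they enter.

### 3.1 Lazy Exponential Gradient

The first algorithm keeps a random default action until there is strong evidence against it. It does not need to know $N$.

> **Algorithm 1: Lazy EG**
>
> Each internal state $s$, of height $h$, does the following.
> 1. Before the first episode, draw an independent uniform default action $a_s$. Write $\bar a_s$ for the other action. Set $D_s=0$. The state starts *locked*.
> 2. On each visit while locked, play $a_s$ and add $X_n(sa_s)-(1+h^{-2})X_n(s\bar a_s)$ to $D_s$. If now $D_s>5h^3$, unlock permanently.
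> 3. On all later visits, sample the action from EG with step size $h^{-2}$. Start EG from uniform weights and update it with $(X_n(s0),X_n(s1))$.

### 3.2 Recursive Descent

The second algorithm decides one level at a time, as Forward Training does (Ross & Bagnell, 2010). Comparing the children of $u$ takes many episodes through $u$. To make those episodes cheap, it first finds a moderately good leaf below $u$ by a less accurate recursive call.

The inputs are $N$, a bound $\mu\ge\mu^*$, and accuracies $0<\epsilon_0\le\dots\le\epsilon_m$ with $\epsilon_m\ge1$.

> **Algorithm 2: Recursive Descent**
>
> Run $\mathrm{Find}(\text{root},0)$, then keep playing the returned leaf. Stop after $N$ episodes in total.
>
> $\mathrm{Find}(u,i)$:
> 1. If $\epsilon_i\ge1$, return any leaf below $u$.
> 2. While $u$ is not a leaf:
>    - Set $x\leftarrow\mathrm{Find}(u,i+1)$.
>    - Play $x$ for $t_i=\lceil24H^2(\mu+\epsilon_i)\epsilon_i^{-2}\ln N\rceil$ episodes.
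>    - Replace $u$ by a child with the smallest sum of estimates over these $t_i$ episodes.
> 3. Return $u$.

## 4. Quantifying the Gap for a Zero-Cost Expert

### 4.1 Lower Bound

**Theorem 4.1.** *Fix a threshold oracle with parameter $K$. Let $k\ge1$ and $m\ge0$ be integers with $mk\le H-1$, and put $g=1+k/2$. If*
$$N\ge(11KH^3)^m\,g^{m(m+1)/2},$$
*then for every learner there is an instance with $\mu^*=0$ on which*
$$\mathbb E[R_N]\ge\tfrac3{16}\,g^m.$$

The instance stacks $m$ blocks of $k$ levels above a final block. Each copy of a block has its own secret path, and leaving that path adds a penalty to the mean cost. Higher blocks have much smaller penalties, so their mistakes take much longer to notice.

While waiting to notice one, the learner must pay to solve the tree below. It then learns only where its path first left the secret one. Correcting this leads to a new, independent subtree. Finding a block's secret path takes $g$ attempts on average, and these factors multiply. The proof, in Appendix B, also handles learners that spread their visits or abandon subtrees adaptively.

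### 4.2 Polynomial Gap

**Theorem 4.2.** *If $\mu^*=0$, Algorithm 1 has $\mathbb E[R_N]\le C(3/2)^H$ for every $N$, where $C$ is an absolute constant. Conversely, $\mathcal R(H,N)\ge\frac18(3/2)^H$ whenever $N\ge(11H^3)^H(3/2)^{H^2/2}$. Hence*
$$\sup_N\mathcal R(H,N)=\Theta\big(S^{\log_2(3/2)}\big).$$

The lower bound needs only $\ln N=O(\ln^2S)$. So any guarantee that reduces to $S^\alpha\,\mathrm{polylog}(S,N)$ at $\mu^*=0$ must have $\alpha\ge\log_2(3/2)$. This rules out (1), whatever factor is placed in front of $\sqrt{N\mu^*}$.

Averaging more roll-outs only delays this regret. In Theorem 4.1, $K$ affects the number of episodes but not the regret eventually forced. The long-run regret is therefore polynomial in $S$ for every finite $K$, although it is logarithmic with the exact $Q^*$.

### 4.3 Intermediate Growth and Near-Optimality

With fewer episodes, the learner can ignore the rarest costs. The next bound also allows experts of positive cost.

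**Theorem 4.3.** *Let $4\le m\le H$, $G=2H/m$ and $\ell=\lceil\log_2(2m)\rceil$. Suppose $3\le N\le G^{(m-\ell)^2/2}$ and the learner is given $\mu\ge\mu^*$. With the accuracies specified in Appendix D, Algorithm 2 has*
$$\mathbb E[R_N]\le52H^3\ln N\cdot\max\big\{(eG)^m,\ H^2\sqrt{N\mu}\big\}.$$

Theorems 4.1 and 4.3 describe the same trade-off: regret roughly $(H/m)^m$ after roughly $(H/m)^{m^2/2}$ episodes. Eliminating $m$ gives the leading constant in the exponent.

**Theorem 4.4.** *Let $H,N\to\infty$ with $\ln N/\ln H\to\infty$ and $H^2/\ln N\to\infty$. Put $\Phi=\sqrt{\ln N\cdot\ln(H^2/\ln N)}$. Then*
$$\mathcal R(H,N)=e^{(1+o(1))\Phi}.$$
*The lower bound holds for every threshold oracle with $K=1$. Moreover, given $\mu\ge\mu^*$, Algorithm 2 achieves*
$$\mathbb E[R_N]\le52H^5\ln N\sqrt{N\mu}+e^{(1+o(1))\Phi}.$$

In this range, the last inequality replaces (1), and its additive term is optimal up to the $o(1)$. Taking $N=S$ gives the entry in the introductory table. Appendices C, D and E prove Theorems 4.2, 4.3 and 4.4.

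## 5. Conclusion

On the binary tree, a zero-cost expert does not make a noisy cost-to-go oracle as useful as an exact one. The minimax regret passes through a range of superpolylogarithmic but subpolynomial growth, and levels off at $\Theta(S^{\log_2(3/2)})$. These results concern cumulative regret from cost feedback alone. A learner shown the expert's actions has regret at most $H$, since every episode extends the known prefix of the expert's path. We leave open the exact exponent in the transition where $\ln N$ is a small constant multiple of $H^2$, and we have not optimized the polynomial factors in Theorem 4.3.

# Appendix: Proofs

## A. Lemmas

The first lemma concerns the LeadingOnes guessing problem, which is known to need about $k/2$ queries (Droste et al., 2006). We need a version in which the guesser may give up.

**Lemma A.1.** *Let $\theta$ be uniform on $\{0,1\}^k$. A query $z\in\{0,1\}^k$ returns the length $d(z)$ of the longest common prefix of $z$ and $\theta$. A deterministic guesser makes a bounded number $J$ of adaptive queries and may stop at any time. Then*
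$$\mathbb E[J]\ge(1+k/2)\Pr(\theta\text{ is queried}).$$

*Proof.* Until $\theta$ is queried, it is conditionally uniform over the extensions of a known prefix. If $r$ bits remain unknown, define the potential to be $1+r/2$. Once $\theta$ has been queried, define it to be zero.

A query that disagrees with the known prefix changes nothing. A query that agrees with it first errs at the $l$-th unknown bit with probability $2^{-l}$, which reveals $l$ bits. It equals $\theta$ with probability $2^{-r}$. The expected decrease in potential is therefore
$$\sum_{l=1}^r2^{-l}\frac l2+2^{-r}\Big(1+\frac r2\Big)=1.$$
So $\mathbb E[J]$ is at least the expected total decrease. This decrease is always nonnegative, and it equals $1+k/2$ when $\theta$ is queried. ∎

The second lemma is the standard small-loss bound for EG.

**Lemma A.2.** *Run EG on losses $y_n\in[0,1]^2$ from uniform weights, so that $w_{n+1}(a)\propto w_n(a)e^{-\delta y_n(a)}$, with $0<\delta\le1$. Then, for either action $a$,*
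$$\sum_nw_n\cdot y_n\le(1+\delta)\sum_ny_n(a)+2/\delta.$$

*Proof.* For $y\in[0,1]$ we have $e^{-\delta y}\le1-\delta(1-\delta/2)y$. Comparing the total unnormalized weight with the weight of $a$ gives
$$(1-\delta/2)\sum_nw_n\cdot y_n\le\sum_ny_n(a)+(\ln2)/\delta.$$
Now use $(1-\delta/2)^{-1}\le1+\delta\le2$. ∎

## B. Proof of Theorem 4.1

**Parameters.** Put $\gamma=g\,(1-\frac1{4H})>1$, and define
$$r_j=\frac{\gamma^j}4,\qquad n_0=1,\qquad n_j=n_{j-1}\lceil40KH^3r_j\rceil,\qquad\rho_j=\frac{r_j}{n_j}.$$
Since $r_{j-1}\ge1/4$, for $1\le j\le m$ we have
$$\rho_jn_{j-1}\le\frac1{40KH^3},\qquad\frac{\rho_j}{\rho_{j-1}}=\frac{\rho_jn_{j-1}}{r_{j-1}}\le\frac1{10H^3}.\tag{2}$$
As $\rho_0=1/4$, it follows that $2\sum_j\rho_j<1$. Also,
$$n_m\le(11KH^3)^mg^{m(m+1)/2},\qquad r_m\ge\tfrac3{16}g^m.\tag{3}$$

**Instances.** We define a random function $V_j$ on the tree of height $h_j=H-(m-j)k$. Note that $h_0\ge1$.

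For $j=0$, draw a uniform leaf $\theta$. Set $V_0(u)=0$ if $u$ is a prefix of $\theta$, and $V_0(u)=2\rho_0$ otherwise.

For $j\ge1$, call the strings $z\in\{0,1\}^k$ *gates*. Draw a uniform gate $\theta$ and, independently for each gate $z$, a copy $V^z$ of $V_{j-1}$. Set
$$V_j(u)=2\rho_j\mathbf 1\{u\text{ is not a prefix of }\theta\}\quad\text{for }|u|\le k,$$
$$V_j(zw)=2\rho_j\mathbf 1\{z\ne\theta\}+V^z(w).$$
By induction, $V_j$ vanishes at the root, takes values in $[0,1]$, and at each internal state equals the minimum over the children. Thus $V_m$ is a valid instance with $\mu^*=0$.

**A game with stopping.** Let $b\ge0$ satisfy $b+2\sum_{i\le j}\rho_i\le1$. In $\mathrm{Game}(j,b)$, a hidden $V_j$ is drawn as above. A possibly randomized player chooses leaves for $\tau\le N$ episodes, deciding adaptively when to stop.

After each choice, the player sees the entire fresh vector $U$. It also sees all the bits $\mathbf 1\{U_i<b+V_j(u)\}$ belonging to the observations along its path. Coordinates are assigned by height as in Section 2, so some are unused when $j<m$. The player's loss is $\sum_{n\le\tau}V_j(x_n)$.

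**Claim.** *Every player in $\mathrm{Game}(j,b)$ has expected loss at least $\rho_j\,\mathbb E\min\{\tau,n_j\}$.*

A learner is a player in $\mathrm{Game}(m,0)$ with $\tau=N\ge n_m$. By the claim, its regret averaged over $V_m$ is at least $\rho_mn_m=r_m$. The theorem then follows from (3).

*Proof of the claim.* We use induction on $j$, for all admissible $b$ at once.

For $j=0$, the decision to play and the first leaf are independent of $\theta$. That leaf differs from $\theta$ with probability at least $1/2$. The expected loss is thus at least $\rho_0\Pr(\tau\ge1)$, as required.

Now let $j\ge1$, and let $T_z$ count the episodes through gate $z$. Call an episode *early* if it is among the first $n_{j-1}$ through its gate. Define
$$T=\sum_z\min\{T_z,n_{j-1}\},\qquad W=\sum_{z\ne\theta}T_z,\qquad F=\{T_\theta\ge n_{j-1}\}.$$
Thus $T$ counts early episodes and $W$ counts episodes through wrong gates.

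*Step 1: early episodes are expensive.* Fix $z$, and condition on $\theta$ and on all copies other than $V^z$. The given player induces a player in $\mathrm{Game}(j-1,\,b+2\rho_j\mathbf 1\{z\ne\theta\})$ with hidden function $V^z$.

The induced player simulates episodes through other gates by itself, and plays the episodes through $z$ in its own game. In the latter episodes it computes the bits for the top $k$ levels from $U$ and $\theta$. This is possible because the values at those levels do not depend on $V^z$. It stops when the given player does, having played $T_z$ episodes.

Applying the induction hypothesis, summing over $z$, and adding the penalty of the top block gives
$$\mathbb E[\text{loss}]\ge\rho_{j-1}\mathbb E[T]+2\rho_j\mathbb E[W].\tag{4}$$

*Step 2: early episodes rarely reveal anything about $\theta$.* Put $v(u)=b$ for $|u|\le k$, and $v(zw)=b+V^z(w)$. The function $v$ does not depend on $\theta$, and $b+V_j(u)\in\{v(u),v(u)+2\rho_j\}$.

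Say that an early episode *leaks* if some coordinate $U_i$ assigned to an observation of a state $u$ lies in $[v(u),v(u)+2\rho_j)$. Whether an episode is early is determined before its $U$ is drawn, and there are at most $3HK$ coordinates. Hence
$$\Pr(\text{some episode leaks})\le6HK\rho_j\,\mathbb E[T].\tag{5}$$

*Step 3: settling at the right gate takes many early episodes.* Let $\omega$ consist of the player's random seed, all vectors $U$, and all copies $V^z$. It is independent of $\theta$. For fixed $\omega$, we build a deterministic guesser for Lemma A.1 that simulates the player.

- In an early episode, the guesser checks from $\omega$ whether there is a leak, and halts if so. Otherwise, the correct bits are $\mathbf 1\{U_i<v(u)\}$.
- On completing the $n_{j-1}$-th episode through a gate $z$, it queries $d(z)$.
- In later episodes through $z$, it computes the bits from $\omega$ and $d(z)$. Indeed, the length-$l$ prefix of $z$ is a prefix of $\theta$ exactly when $l\le d(z)$. Its sibling is a prefix of $\theta$ exactly when $l=d(z)+1$. States below $z$ carry the penalty exactly when $d(z)<k$.
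- It halts when the player stops.

The simulation agrees with the real game until the first leak. It therefore makes at most $T/n_{j-1}$ queries, and it queries $\theta$ whenever $F$ occurs and no episode leaks. Apply Lemma A.1, average over $\omega$, and use (5):
$$\Pr(F)\le\Big(\frac1{g\,n_{j-1}}+6HK\rho_j\Big)\mathbb E[T].\tag{6}$$

*Step 4: combining the bounds.* If $F$ fails, every episode through $\theta$ is early, so $\tau\le W+T$. In all cases, then,
$$\min\{\tau,n_j\}\le W+T+n_j\mathbf 1_F.$$
Multiply by $\rho_j$ and take expectations. Using (6) and $\rho_jn_j=\gamma\rho_{j-1}n_{j-1}$, we get
$$\rho_j\mathbb E\min\{\tau,n_j\}\le\rho_j\mathbb E[W]+\Big(\frac{\rho_j}{\rho_{j-1}}+\frac\gamma g+6HK\gamma\rho_jn_{j-1}\Big)\rho_{j-1}\mathbb E[T].$$
Here $\gamma\le g\le H$, because $k\le H-1$. By (2), the factor in parentheses is at most
$$\frac1{10H}+\Big(1-\frac1{4H}\Big)+\frac3{20H}=1.$$
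Comparison with (4) completes the induction. ∎

## C. Proof of Theorem 4.2

The lower bound is Theorem 4.1 with $K=k=1$ and $m=H-1$. For the upper bound, fix an optimal action $a_s^*$ at each internal state, so that $V(sa_s^*)=V(s)$.

*Step 1: an optimal default is rarely unlocked.* Condition on all default actions. Let $s$ have height $h$ and $a_s=a_s^*$, and put $\delta=h^{-2}$. Write $p=V(sa_s)$ and $q=V(s\bar a_s)$, so $p\le q$.

Conditioned on the past and on the chosen leaf, each increment $Y$ of $D_s$ satisfies
$$\mathbb E[Y]=p-(1+\delta)q\le-\delta q,\qquad\mathbb E[Y^2]\le p+4q\le5q.$$
Since $e^y\le1+y+y^2$ for $y\le1$, we obtain $\mathbb E[e^{\delta Y/5}]\le1$. Thus $e^{\delta D_s/5}$ is a nonnegative supermartingale starting at one. Ville's maximal inequality gives
$$\Pr(s\text{ ever unlocks}\mid\text{defaults})\le e^{-\delta h^3}=e^{-h}.\tag{7}$$

*Step 2: few states are visited.* Let $M_h$ be the expected number of distinct states of height $h$ that are visited. Classify each edge $(s,a)$ as follows:

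- It is *optimal* if $a=a_s^*$.
- It is *default* if $a=a_s\ne a_s^*$.
- It is *blocked* if $a\ne a_s=a_s^*$.

Each internal state has one optimal edge. Its other edge is default or blocked with probability $1/2$ each, independently across states.

For a state $u$ of height $h$, let $I(u)\subseteq\{h+1,\dots,H\}$ be the set of heights from which its path takes a blocked edge. The expected number of such $u$ with $I(u)=I$ is
$$(3/2)^{H-h-|I|}\,2^{-|I|}=(3/2)^{H-h}\,3^{-|I|}.$$
If $I\ne\emptyset$, visiting $u$ requires its ancestor of height $\max I$ to unlock. By (7), this has conditional probability at most $e^{-\max I}$. The sum of $3^{-|I|}$ over sets with maximum $i$ is at most $\frac13(\frac43)^{i-1}$. Therefore
$$M_h\le(3/2)^{H-h}\Big(1+\sum_{i\ge1}\tfrac13(\tfrac43)^{i-1}e^{-i}\Big)\le2(3/2)^{H-h}.\tag{8}$$
This step needs no independence between unlocking events.

*Step 3: each visited state contributes little.* Let $w_n$ be the action distribution in episode $n$ at a state $s$ of height $h$.

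First consider its locked visits. If $a_s=a_s^*$, the played and optimal estimates coincide. Otherwise, $D_s\le5h^3+1$ bounds the sum of the played estimates by $1+h^{-2}$ times the sum of the optimal ones, plus $5h^3+1$. Lemma A.2 covers the unlocked visits. Together they give, on every run,
$$\sum_{n\text{ visiting }s}\ \sum_aw_n(a)X_n(sa)\le(1+h^{-2})\sum_{n\text{ visiting }s}X_n(sa_s^*)+8h^3\,\mathbf 1\{s\text{ is visited}\}.$$

Let $C_h$ be the expected sum, over episodes, of the value $V$ at the visited state of height $h$. The estimates are conditionally unbiased. Also, given the past and a visit to $s$, the action at $s$ has law $w_n$. Taking expectations and summing over states of height $h$ yields
$$C_{h-1}\le(1+h^{-2})C_h+8h^3M_h.$$
We have $C_H=0$ and $C_0=\mathbb E[R_N]$. By (8),
$$\mathbb E[R_N]\le16\,(3/2)^H\Big(\prod_{h\ge1}(1+h^{-2})\Big)\Big(\sum_{h\ge1}h^3(2/3)^h\Big).$$
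Both the product and the sum converge. ∎

## D. Proof of Theorem 4.3

*Step 1: regret for general accuracies.* Call each comparison made directly by $\mathrm{Find}(\cdot,i)$ an *$i$-test*. It *fails* if it moves from $u$ to a child of value greater than $V(u)+\epsilon_i/H$.

Suppose no test has failed so far. A state reached in $\mathrm{Find}(\cdot,i)$ is obtained from the root by at most $H$ moves, each made by a test of index at most $i$. Its value is therefore at most $\mu^*+\epsilon_i$. The returned leaf obeys the same bound, trivially so when $\epsilon_i\ge1$.

Consider the next $i$-test, whose children have values $p\le q$. Then $p\le\mu+\epsilon_i$, and failure is possible only if $q-p>\epsilon_i/H$. Let $X$ and $X'$ be one episode's estimates of $p$ and $q$, and put $\eta=(q-p)/(2(p+q))$. Since $(X-X')^2\le X+X'$, conditionally on the past we have
$$\mathbb E\,e^{\eta(X-X')}\le1-\eta(q-p)+\eta^2(p+q)=1-\frac{(q-p)^2}{4(p+q)}\le\exp\Big(-\frac{\epsilon_i^2}{12H^2(\mu+\epsilon_i)}\Big).$$
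The last step uses that $d^2/(2p+d)$ increases with $d$, and that $2p+\epsilon_i/H\le3(\mu+\epsilon_i)$.

By Markov's inequality over the $t_i$ episodes, the test fails with conditional probability at most $N^{-2}$. At most $N$ tests are completed, so runs with a failure contribute at most one to the expected regret.

An $i$-test is identified by the heights of the current states in the $i+1$ active calls. These heights form a nonincreasing sequence in $\{1,\dots,H\}$. So the number of $i$-tests is at most
$$B_i=\binom{H+i}{i+1}.$$
Without failures, each episode of an $i$-test has regret at most $\epsilon_{i+1}$. Each episode after the outer call has regret at most $\epsilon_0$. Tests occur only when $\epsilon_i<1$, and then $t_i\le25H^2(\mu+\epsilon_i)\epsilon_i^{-2}\ln N$. Hence
$$\mathbb E[R_N]\le1+N\epsilon_0+25H^2\ln N\sum_{i=0}^{m-1}B_i\,\frac{\epsilon_{i+1}}{\epsilon_i}\Big(1+\frac\mu{\epsilon_i}\Big).\tag{9}$$

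*Step 2: choosing the accuracies.* Put $\Gamma_0=(eG)^m$ and $\Gamma=\max\{\Gamma_0,H^2\sqrt{N\mu}\}$. For $i<m$,
$$B_i\le H^{i+1},\qquad B_i\le\frac{(2H)^{i+1}}{(i+1)!}\le e^mG^{i+1}\le\Gamma_0,\tag{10}$$
where we used $m^{i+1}/(i+1)!\le e^m$. Define
$$\epsilon_0=\frac\Gamma N,\quad y_0=H^4,\quad\beta_i=\frac{\min\{\Gamma,y_i\}}{B_i},\quad\epsilon_{i+1}=\beta_i\epsilon_i,\quad y_{i+1}=\beta_iy_i.$$

We claim that $y_i\ge\min\{\Gamma,H^{2^i+i+2}\}$, which by (10) implies $\beta_i\ge1$. The claim holds for $i=0$. If $y_i\ge\Gamma$, then $y_{i+1}\ge y_i\ge\Gamma$. Otherwise, the induction hypothesis gives
$$y_{i+1}=y_i^2/B_i\ge H^{2^{i+1}+i+3}.$$
This proves the claim, so the accuracies are nondecreasing.

Since $H\ge m\ge4$, we have $\ell\le m$ and $H^{2^\ell}\ge H^{2m}\ge\Gamma_0$. For $\ell\le i<m$, it follows that $\beta_i\ge\Gamma_0/B_i\ge G^{m-i-1}$. Thus
$$N\epsilon_m\ge G^{m+(m-\ell)(m-\ell-1)/2}\ge G^{(m-\ell)^2/2}\ge N.$$
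So $\epsilon_m\ge1$, as Algorithm 2 requires.

Finally, $N\mu\le\Gamma^2/H^4$ gives $\mu/\epsilon_i\le\Gamma/y_i$. Each summand in (9) is then at most
$$\min\{\Gamma,y_i\}\,(1+\Gamma/y_i)\le2\Gamma.$$
Therefore $\mathbb E[R_N]\le1+\Gamma+50H^2m\Gamma\ln N\le52H^3\Gamma\ln N$. ∎

## E. Proof of Theorem 4.4

Write $L=\ln N$, $\lambda=\ln(H^2/L)$ and $m_0=2\sqrt{L/\lambda}$. Then
$$m_0\lambda/2=\Phi,\qquad m_0^2\lambda/4=L.$$
The assumptions give $\lambda\to\infty$. Since $\lambda\le2\ln H$, they also give $m_0\to\infty$.

Next, $\ln H=o(\Phi)$. If $L\le H$, this follows from $\lambda\ge\ln H$ and $L/\ln H\to\infty$. If $L>H$, it follows from $\Phi\ge\sqrt{H\lambda}$. Consequently $m_0\ln H=2L\ln H/\Phi=o(L)$.

Fix $c>0$ and take $m=\lceil cm_0\rceil$. Then
$$\ln(H/m)=\tfrac12\lambda+\tfrac12\ln\lambda+O(1)\sim\lambda/2.$$
In particular $H/m\to\infty$. With $k=\lfloor(H-1)/m\rfloor$, $g=1+k/2$ and $G=2H/m$, we have $\ln g\sim\ln G\sim\lambda/2$.

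*Lower bound.* Let $c<1$. With $K=1$, the logarithm of the number of episodes required by Theorem 4.1 is
$$m\ln(11H^3)+\tfrac12m(m+1)\ln g=(c^2+o(1))L,$$
which is eventually less than $L$. Hence
$$\ln\mathcal R(H,N)\ge m\ln g-O(1)=(c+o(1))\Phi.$$

*Upper bound.* Let $c>1$. Since $\ell=o(m)$, we have $\frac12(m-\ell)^2\ln G=(c^2+o(1))L$, which eventually exceeds $L$. So Theorem 4.3 applies. Also $\ln(52H^3\ln N)=O(\ln H)=o(\Phi)$ and $m\ln(eG)=(c+o(1))\Phi$. This gives
$$\mathbb E[R_N]\le52H^5\ln N\sqrt{N\mu}+e^{(c+o(1))\Phi}.$$

Let $c$ tend to one in both bounds. Taking $\mu=0$ in the upper bound then gives the stated value of $\mathcal R(H,N)$. ∎
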